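# Scaling Laws for ReLU Random Features

Claude

*Autonomous unpublished manuscript*

### Hermite Floors, Sharp Width Rates, and the Compute-Optimal Exponent 1/2

## Abstract

We prove two-sided test-error scaling laws for ReLU random-feature networks on Gaussian data. Suppose the covariance eigenvalues decay as $j^{-\alpha}$ with $\alpha>1$, and the target is linear with tail energy $j^{-\beta}$, $\beta<\alpha$. At width $m$, after $t$ steps of one-pass SGD with an admissible step size $\gamma$, the loss is

$$
\Theta\Big(\big(m\log^{3\alpha/2}m\big)^{-\beta/\alpha}+(\gamma t)^{-\beta/\alpha}\Big).
$$

Linear features have width term $m^{-\beta}$, so ReLU divides the width exponent by $\alpha$. Under a compute budget $F=mt$, the optimal width is $F^{1/2+o(1)}$. This allocation holds for all $\alpha>1$ and $\beta>0$. It also holds for every covariance of infinite rank and every $L^4$ target whose approximation error is a power of the width with exponent below one. We further determine the exponents of optimally tuned ridge regression, with and without label noise. No Gaussian equivalence or eigenfunction concentration is assumed.

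## 1. The scaling-law target

The problem is to derive the test error of a nonlinear network from the spectrum of its input data. Let $h_1\ge h_2\ge\dots>0$ with $\sum_jh_j=1$. Let $z,w_1,\dots,w_m$ be independent sequences of independent standard Gaussians. The input and the network are

$$
x=(\sqrt{h_j}\,z_j)_{j\ge1},\qquad f_a(x)=a\cdot\Phi(x),\qquad \Phi(x)=m^{-1/2}\big(\sigma(w_i\cdot x)\big)_{i\le m},
$$

where $\sigma(y)=\max(y,0)$. Only $a\in\mathbb R^m$ is trained.

The solvable theories of neural scaling replace $\sigma$ by the identity [1–4]. Their compute-optimal width generally depends on the data exponent. It agrees with the empirical square-root rule of Hoffmann et al. [5] only in part of the phase diagram [4].

For polynomial activations, Paquette, Xiao and Zhu [6] proved that the feature covariance inherits the data exponent. They list classical activations, and test-error scaling laws under power-law data, as open questions. The risk analyses in [7, 8] concern Hermite or polynomial kernels at infinite width. General random-feature theory gives upper bounds and worst-case lower bounds in terms of the kernel operator [9, 10]. The deterministic equivalents of [11] require a concentration hypothesis on its eigenfunctions.

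We answer the test-error question for ReLU. The proof has three parts.

1. High Hermite degrees keep $m$ random neurons linearly independent at scale $m^{-o(1)}$. This gives width lower bounds for each individual target (Section 3).
2. A coding argument compresses the low degrees into a small subspace. This gives the matching logarithm in the upper bound (Section 4).
3. SGD and ridge regression are bounded on both sides by the resulting finite-width quantities (Sections 5 and 6).

Bounding Gram matrices through high Hermite degrees is an established technique [12, 13]. So is the view of those degrees as an implicit ridge in high dimension [14]. Here the effective dimension $1/h_1$ of the data is bounded, and the degree cutoff has to depend on both the width and the individual neuron.

**Precision of the results.** We write $\asymp$ and $\lesssim$ for bounds up to constants. These may depend on the data law and the target, but not on width, time, step size, sample size or noise level. A factor $F^{o(1)}$ lies between $c_\zeta F^{-\zeta}$ and $C_\zeta F^\zeta$ for every $\zeta>0$. Width and sample size are taken sufficiently large unless stated otherwise.

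## 2. Test errors and the approximation profile

Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(x)$, and let $|\cdot|_2$ be the Euclidean norm. We study three errors for a target $f$.

The **width error** is
$$\mathcal E(m)=\mathbb E\min_a\|f-f_a\|^2 .$$

**One-pass SGD** starts at $a_0=0$ and uses a fresh sample at each step:
$$a_{k+1}=a_k+\gamma\big(f(x_k)-f_{a_k}(x_k)\big)\Phi(x_k).$$
Let $L_t$ be the expectation of $\|f-f_{a_t}\|^2$ given the weights. Set
$$
\mathcal L(m,t,\gamma)=\mathbb E\min\{L_t,\|f\|^2\},\qquad
\mathcal L_*(m,t)=\inf_{\gamma_0\le\gamma\le4}\mathcal L(m,t,\gamma),\qquad
\gamma_0=\frac{c_*}{\log^2(2mt)},
$$
where $c_*$ is a small absolute constant. The cap prevents rare divergent draws of the weights from dominating the mean. Any larger constant could replace $4$.

**Ridge regression** observes $n$ labels $f(x_i)$ with independent centered noise of variance $\tau^2\in[0,1]$. Its output $\hat a_\lambda$ minimizes the mean squared training error plus $\lambda|a|_2^2$. Set
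$$\mathcal R(m,n)=\inf_{\lambda>0}\mathbb E\|f-f_{\hat a_\lambda}\|^2 .$$

Write $\phi_w(x)=\sigma(w\cdot x)$, $\phi_i=\phi_{w_i}$ and $|w|^2=\sum_jh_jw_j^2$, so that $\|\phi_w\|^2=|w|^2/2$. The $j$th coordinate of the $i$th weight is $w_{ij}$. Define
$$
T=\mathbb E\,\phi_w\otimes\phi_w,\qquad \hat T=\frac1m\sum_i\phi_i\otimes\phi_i,\qquad \Sigma=\mathbb E_x\Phi\Phi^\top .
$$
Then $\operatorname{tr}T=1/2$, and $\hat T$ and $\Sigma$ have the same nonzero eigenvalues. Let $N(T;u)$ count the eigenvalues above $u$.

The approximation profile and its finite-width version are
$$
\begin{aligned}
A_f(\lambda)&=\lambda\langle f,(T+\lambda)^{-1}f\rangle=\min_{a\in L^2(w)}\big\{\|f-\mathbb E\,a(w)\phi_w\|^2+\lambda\,\mathbb Ea^2\big\},\\
\hat A_f(\lambda)&=\lambda\langle f,(\hat T+\lambda)^{-1}f\rangle=\min_{a\in\mathbb R^m}\big\{\|f-f_a\|^2+\lambda|a|_2^2\big\}.
\end{aligned}
$$
Both increase with $\lambda$, and both decrease after division by $\lambda$. Also $A_f(\lambda)\ge\min(\lambda,1/2)\|f\|^2$.

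**Assumption P (power-law model).** For some $\alpha>1$ and $\beta>0$,
$$h_j\asymp j^{-\alpha},\qquad f=\sum_jb_jz_j,\qquad b_j^2\asymp j^{-1-\beta}.$$
Under this assumption we write
$$
s=\beta/\alpha,\qquad \bar s=\min(s,1),\qquad \lambda_m=\frac1{m\log^{3\alpha/2}m}.
$$

Gaussian integration by parts gives $\langle\phi_w,z_j\rangle=\sqrt{h_j}\,w_j/2$ and $Tz_j=(h_j/4)z_j$. Hence, under P and for $\lambda\le1/2$,
$$
A_f(\lambda)=\sum_j\frac{b_j^2\lambda}{\lambda+h_j/4}\asymp
\begin{cases}\lambda^s,&s<1,\\ \lambda\log(1/\lambda),&s=1,\\ \lambda,&s>1,\end{cases}
\qquad\quad \sum_{j:\,h_j\le\lambda}b_j^2\asymp\lambda^s. \tag{1}
$$

## 3. The Hermite floor

### 3.1 The degree cutoff

Expand $\sigma=\sum_kc_k\mathrm{He}_k$ in orthonormal Hermite polynomials. With $\rho(w,w')=\sum_jh_jw_jw'_j/(|w||w'|)$,
$$
\langle\phi_w,\phi_{w'}\rangle=|w||w'|\sum_kc_k^2\rho(w,w')^k. \tag{2}
$$
The $k$th term is the inner product of the degree-$k$ components. This is the arc-cosine kernel [15], and the derivative of $\sum_kc_k^2\rho^k$ is $\frac14+\frac1{2\pi}\arcsin\rho$. Thus $c_k=0$ for odd $k\ge3$, and $c_k^2\asymp k^{-5/2}$ for even $k\ge2$. The tail $\varepsilon(y)=\sum_{k>y}c_k^2$ satisfies $\varepsilon(y)\lesssim y^{-3/2}$ for $y>0$, with a matching lower bound for $y\ge1$.

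Let $D(m)$ be the least $D\ge1$ such that
$$
\prod_{j\ge2}(1+Dh_j)^{-1/2}\le m^{-20}. \tag{3}
$$
The product decays faster than every power of $D$, so $D(m)=m^{o(1)}$. If $h_j\asymp j^{-\alpha}$, then order $D^{1/\alpha}$ of its factors are at most $2^{-1/2}$, so $D(m)\lesssim\log^\alpha m$.

Set $D_w=D(m)(1+|w|^2)$. Write the component of $\phi_w$ of degree greater than $D_w$ as $\sqrt{\delta_w}\,\psi_w$, where
$$\|\psi_w\|=1,\qquad\delta_w=|w|^2\varepsilon(D_w).$$
We abbreviate $\psi_{w_i},\delta_{w_i}$ to $\psi_i,\delta_i$.

### 3.2 Quantitative independence of the neurons

**Theorem 3.1 (Hermite floor).** Independent weights $w,w'$ satisfy $\mathbb E\langle\psi_w,\psi_{w'}\rangle^2\le m^{-20}$. Moreover, there are a number $\underline\delta_m=m^{-o(1)}\le1$ and an event $\Omega_m$ of probability at least $1-m^{-12}$ on which the following hold.

1. $m^{-1}\sum_i|w_i|^2\le2$ and $\min_i\delta_i\ge\underline\delta_m$.
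2. For every $v\in\mathbb R^m$, put $g=\sum_iv_i\phi_i$, $G=\sum_iv_i\sqrt{\delta_i}\,\psi_i$ and $Q=\sum_i\delta_iv_i^2$. Then
$$
\langle g,G\rangle\ge0.9\,Q,\qquad\|G\|^2\le1.1\,Q,\qquad\|g^{\rm even}\|^2\ge Q/2. \tag{4}
$$

In particular, $\operatorname{tr}\Sigma\le1$ and $\Sigma\succeq\frac{\underline\delta_m}{2m}I\succeq m^{-2}I$ on $\Omega_m$.

The preactivation $\sum_j\sqrt{h_j}\,w_jz_j$ is symmetric in $w$ and $z$. The theorem therefore also applies to $n$ inputs in place of $m$ weights.

## 4. Compression and finite-width transfer

For power-law data, the scale $\log^{-3\alpha/2}m$ of the floor is also the cost of compressing a typical neuron.

**Lemma 4.1 (Compression).** Suppose $h_j\asymp j^{-\alpha}$. For all large $M$ there is a deterministic subspace $V\subset L^2(x)$ of dimension at most $M$ such that
$$\big(\mathbb E\operatorname{dist}(\phi_w,V)^4\big)^{1/2}\lesssim\log^{-3\alpha/2}M.$$

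**Theorem 4.2 (Finite-width transfer).** The following bounds hold with constants independent of $f$.

- (a) For every $f\in L^2$ and $\lambda>0$, $\mathbb E\hat A_f(\lambda)\ge A_f(\lambda)$. If $\lambda\ge1/m$, then also $\mathbb E\hat A_f(\lambda)\lesssim A_f(\lambda)\log m$.
- (b) If $h_j\asymp j^{-\alpha}$, $f$ is linear and $\lambda\ge\lambda_m$, then $\mathbb E\hat A_f(\lambda)\lesssim A_f(\lambda)$.

The lower bounds on label noise and gradient noise use one auxiliary spectral estimate.

**Lemma 4.3 (Eigenvalue count).** If $h_j\asymp j^{-\alpha}$, then for all small $u$,
$$N(T;u)\ge u^{-1}\exp\big(-C\sqrt{\log(1/u)}\big).$$

## 5. Last-iterate bounds for SGD

**Proposition 5.1.** Let $f\in L^4$.

- (a) For all weights and all $\gamma>0$,
$$L_t\ge\tfrac14\big\|\mathbf 1_{[0,1/(2\gamma t)]}(\hat T)f\big\|^2 .$$
This remains true for any deterministic nonnegative step-size schedule, with $\sum_k\gamma_k$ in place of $\gamma t$.
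- (b) On $\Omega_m$, if $\gamma\le\gamma_0$, then
$$L_t\le4\hat A_f\big(1/(\gamma t)\big)+m^{-4}\|f\|_{L^4}^2 .$$

Part (b) adapts the last-iterate recursion of Varre, Pillaud-Vivien and Flammarion [16]. The Hermite floor supplies the fourth-moment bound that this recursion needs.

## 6. Main result: scaling laws for ReLU random features

**Theorem 6.1 (Power-law data).** Assume P.

**(i) Width.** For every $s>0$, $\mathcal E(m)\asymp A_f(\lambda_m)$. In particular, for $s\ne1$,
$$\mathcal E(m)\asymp\big(m\log^{3\alpha/2}m\big)^{-\bar s}.$$

**(ii) SGD.** If $s<1$ and $1/t\le\gamma\le\gamma_0$, then
$$
\boxed{\ \mathcal L(m,t,\gamma)\asymp\big(m\log^{3\alpha/2}m\big)^{-s}+(\gamma t)^{-s}.\ }
$$
For every $s>0$ and all $m,t\ge1$,
$$\mathcal L_*(m,t)=\min(m,t)^{-\bar s}\,(mt)^{o(1)}.$$

**(iii) Ridge regression.** If $s\le2$ and $\log m\asymp\log n$, then uniformly in $\tau\in[0,1]$,
$$
\mathcal R(m,n)=n^{o(1)}\Big(m^{-\bar s}+n^{-s}+(\tau^2/n)^{s/(1+s)}\Big).
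$$

The agreement of the width and time exponents does not depend on a power-law covariance or a linear target.

**Theorem 6.2 (Arbitrary covariance and target).** Let $(h_j)$ be any sequence as in Section 1.

**(i)** Uniformly over all $f\in L^2$,
$$m^{-o(1)}A_f(1/m)\le\mathcal E(m)\lesssim A_f(1/m)\log m .$$

**(ii)** If $f\in L^4$ and $\mathcal E(m)=m^{-s+o(1)}$ for some $s\in(0,1)$, then for all $m,t\ge1$,
$$\mathcal L_*(m,t)=\min(m,t)^{-s}\,(mt)^{o(1)}.$$
The lower bound holds for every deterministic schedule with steps in $[0,4]$.

**Corollary 6.3 (Compute-optimal allocation).** Assume P or the hypotheses of Theorem 6.2(ii), and put $\bar s=\min(s,1)$. Any $(m,t)$ minimizing $\mathcal L_*$ subject to $mt\le F$ satisfies
$$
\boxed{\ m=F^{1/2+o(1)},\qquad t=F^{1/2+o(1)},\qquad \mathcal L_*=F^{-\bar s/2+o(1)}.\ }
$$

## 7. Separation from linear random features

The table compares Theorem 6.1 with the known laws for $\sigma(y)=y$ [3, 4], on the same data and target. It takes $\beta<\alpha$ and omits subpolynomial factors.

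| | Linear features | ReLU features |
|---|---|---|
| Width term | $m^{-\beta}$ | $m^{-\beta/\alpha}$ |
| Time term | $t^{-\beta/\alpha}$ | $t^{-\beta/\alpha}$ |
| Optimal width | $F^{1/(1+\alpha)}$ | $F^{1/2}$ |
| Optimal loss | $F^{-\beta/(1+\alpha)}$ | $F^{-\beta/(2\alpha)}$ |

The time terms agree because $T$ acts on linear functions as a multiple of the data covariance. The width terms differ because of (4). Fitting a low-variance direction requires large output weights, and the even parts of the neurons then cannot cancel. As a result, $m$ ReLU neurons resolve about $m^{1/\alpha}\log^{3/2}m$ input directions, while $m$ linear neurons resolve about $m$.

## 8. Discussion and claim boundary

In this model the square-root allocation comes from the activation. For all power-law spectra with $\alpha>1$, ReLU makes one parameter worth one SGD step, up to subpolynomial factors.

Infinite rank is needed for Theorem 6.2. If only $h_1$ is nonzero and $f=z_1$, two weights of opposite sign represent $f$ exactly. Then $\mathcal E(m)\le2^{1-m}$, although $A_f(1/m)\asymp1/m$.

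The logarithm may hide the separation at moderate sizes. The log-log slope of $1/\lambda_m$ is $1+3\alpha/(2\log m)$. At $m=1000$ and $\alpha=1.31$, the value used in [6], this is about $1.28$, close to the linear-feature value $\alpha$. This comparison is only suggestive, since bounds up to constants do not determine local slopes.

The results concern a frozen first layer, and the SGD laws concern noiseless labels. They do not show that the same mechanism governs trained language models.

---

## Appendix A. Two standard tools

Call an event *sign-invariant* if it is unchanged when any set of coordinates is negated in all weights and inputs simultaneously.

**Lemma A.1.** Let $f=\sum_jb_jz_j$. Let $Uf$ be either $q(\hat T)f$, for a bounded Borel function $q$, or the residual of noiseless ridge regression on $f$. For every sign-invariant event $\Omega$,
$$\mathbb E\big[\mathbf 1_\Omega\|Uf\|^2\big]=\sum_jb_j^2\,\mathbb E\big[\mathbf 1_\Omega\|Uz_j\|^2\big].$$

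*Proof.* Negating coordinates in the weights, inputs and test point preserves their law and all preactivations. Its effect on the target is to negate the corresponding $b_j$. The left side therefore does not depend on the signs of the $b_j$. Average over independent uniform signs and use the linearity of $U$. ∎

A nonnegative quadratic form $q$ in centered Gaussians with $\mathbb Eq\le2$ satisfies $\mathbb Ee^{q/8}\le\sqrt2$. This applies to $|w|^2$. On $\Omega_m$ it also controls $|\Phi(x)|_2^2\le m^{-1}\sum_i(w_i\cdot x)^2$.

**Lemma A.2.** Let $X$ be a random vector in a separable Hilbert space with $\mathbb Ee^{\|X\|^2/8}\le2$. Let $S=\mathbb EX\otimes X$, and let $\hat S$ be its empirical version from $n$ independent copies. For each $K$ there is $C_K$ such that, if $\lambda\ge C_K\log^2n/n$, then with probability at least $1-n^{-K}$,
$$\tfrac12(S+\lambda)\preceq\hat S+\lambda\preceq2(S+\lambda).$$
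On this event, $N(\hat S;u)\ge N(S;2u+\lambda)$ for all $u>0$.

*Proof.* We use the following dimension-free inequality [17, Lemma 1]. For i.i.d. vectors with $\|Y\|^2\le L$ and $\|\mathbb EY\otimes Y\|_{\rm op}\le1$,
$$\mathbb P\Big(\Big\|n^{-1}\sum_iY_i\otimes Y_i-\mathbb EY\otimes Y\Big\|_{\rm op}>\tfrac14\Big)\le4n^2e^{-cn/L}.$$
It extends to Hilbert space by finite-dimensional projection.

Put $X'=X\mathbf 1\{\|X\|^2\le C\log n\}$, with $C$ large in terms of $K$. No sample is changed, except with probability $n^{-K}/2$. The second-moment operator changes by at most $n^{-2}\le\lambda/4$. Apply the inequality to $Y=(S+\lambda)^{-1/2}X'$ with $L=C\log n/\lambda$. The last assertion follows from the min-max principle. ∎

## Appendix B. Proof of the Hermite floor

Write $D=D(m)$ and $\rho=\rho(w,w')$. Then
$$|\rho|^{D_w}\le\exp\big(-D|w|^2(1-\rho^2)/2\big).$$
Given $w'$, the quantity $|w|^2(1-\rho^2)$ is the squared norm of the projection of $(\sqrt{h_j}w_j)_j$ onto a hyperplane. By interlacing, the covariance eigenvalues of this projection dominate $h_2,h_3,\dots$. So (3) gives
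$$\mathbb E|\rho|^{D_w}\le m^{-20}.$$
Keeping only the relevant degrees in (2) yields
$$
|\langle\psi_w,\psi_{w'}\rangle|\le|\rho|^{D_w},\qquad
|\langle\psi_w,\phi_{w'}\rangle|\le|w'|\,|\rho|^{D_w},\qquad
\langle\psi_w,\phi_w\rangle=\sqrt{\delta_w}. \tag{5}
$$
This proves the first assertion of the theorem.

Let $\Omega_m$ be the event that
$$
\max_{i\ne j}|\rho(w_i,w_j)|^{D_{w_i}}\le m^{-4},\qquad
D^{-1}\le|w_i|^2\le C\log m\ \text{ for all }i,\qquad
\frac1m\sum_i|w_i|^2\le2 .
$$
The first condition fails with probability at most $m^{-14}$, by Markov's inequality. For the lower bound in the second,
$$\mathbb P(|w|^2<1/D)\le e^{1/2}\,\mathbb Ee^{-D|w|^2/2}\le2m^{-20}.$$
The other conditions follow from the exponential moment of $|w|^2$. Hence $\mathbb P(\Omega_m^c)\le m^{-12}$.

On $\Omega_m$ we have $\varepsilon(D_{w_i})\gtrsim(D\log m)^{-3/2}$. Therefore
$$\delta_i\ge\underline\delta_m:=cD^{-5/2}\log^{-3/2}m,\qquad |w_i|\le m\sqrt{\delta_i}.$$
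Since $(\sum_i|v_i|\sqrt{\delta_i})^2\le mQ$, the bounds (5) give
$$\|G\|^2\le(1+m^{-3})Q,\qquad\langle g,G\rangle\ge(1-m^{-2})Q.$$
Each $\psi_i$ is even, because $D_{w_i}>1$. Thus $\|g^{\rm even}\|^2\ge\langle g,G\rangle^2/\|G\|^2\ge Q/2$. Taking $v=a/\sqrt m$ gives the lower bound on $\Sigma$. ∎

## Appendix C. Proof of the compression lemma

Let $D=c\log^\alpha M$ with $c$ small, and put $n_j=Dh_j$. On finitely supported multi-indices $\nu$, define the probability measure
$$\pi(\nu)=\prod_j\frac1{1+n_j}\Big(\frac{n_j}{1+n_j}\Big)^{\nu_j}.$$
Let $V$ be spanned by the Hermite products $\mathrm{He}_\nu(z)$ with $\pi(\nu)\ge1/M$. Then $\dim V\le M$.

The degree-$k$ component of $\phi_w$ is $|w|c_k\mathrm{He}_k(w\cdot x/|w|)$. The squared coefficients of $\mathrm{He}_k(w\cdot x/|w|)$ in the basis $(\mathrm{He}_\nu)$ form the multinomial law with $k$ draws and probabilities $p_j=h_jw_j^2/|w|^2$.

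Fix $\theta\in(0,1/4]$ with $\alpha(1-\theta)>1$. For $k\le D|w|^2$, Markov's inequality applied to $\pi(\nu)^{-\theta}$ bounds the multinomial mass outside $V$ by
$$
M^{-\theta}\prod_j(1+n_j)^\theta\Big(\sum_jp_j(1+1/n_j)^\theta\Big)^k
\le M^{-\theta}\prod_j(1+n_j)^\theta\exp\Big(\sum_jq_jw_j^2\Big),
$$
where
$$q_j=n_j\big((1+1/n_j)^\theta-1\big)\le\min(\theta,n_j^{1-\theta}).$$
Let $\eta_w$ be the minimum of $1$ and the last bound on the mass.

Splitting at $j=D^{1/\alpha}$ shows that $\sum_j\log(1+n_j)+\sum_jq_j\lesssim D^{1/\alpha}$. Also $\mathbb Ee^{q_jw_j^2}\le e^{2q_j}$. For $c$ small enough,
$$\mathbb E\eta_w\le M^{-\theta}e^{CD^{1/\alpha}}\le M^{-\theta/2}.$$
Summing over degrees gives
$$
\operatorname{dist}(\phi_w,V)^2\le|w|^2\varepsilon(D|w|^2)+|w|^2\eta_w\lesssim D^{-3/2}|w|^{-1}+|w|^2\eta_w .
$$
All positive and negative moments of $|w|$ are finite. The $L^2(w)$ norm of the right side is therefore $O(D^{-3/2}+M^{-\theta/8})$. ∎

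## Appendix D. Proof of finite-width transfer

The bound $\mathbb E\hat A_f\ge A_f$ follows from operator convexity of the inverse.

For the upper bounds, let $u=(T+\lambda)^{-1}f$. The minimizer defining $A=A_f(\lambda)$ is $a(w)=\langle\phi_w,u\rangle$, and $v^2:=\mathbb Ea^2\le A/\lambda$. Define the sampling error
$$
\Delta=\frac1m\sum_ia(w_i)\phi_i-\mathbb E\,a(w)\phi_w=(\hat T-T)u,\qquad
\mathbb E\|\Delta\|^2\le\frac{\mathbb E[a^2|w|^2]}m .
$$
The trial coefficients $a(w_i)/\sqrt m$ give $\mathbb E\hat A_f(\lambda)\le A+\mathbb E\|\Delta\|^2$.

**Part (a).** If $\lambda\ge1/m$, then $|a(w)|\le m|w|\|f\|$. Splitting at $|w|^2=C\log m$ gives
$$\mathbb E[a^2|w|^2]\le Cv^2\log m+m^{-2}\|f\|^2.$$
Hence $\mathbb E\|\Delta\|^2\lesssim A\log m$.

**Part (b).** Now $a(w)$ is a centered Gaussian, so
$$\mathbb E\|\Delta\|^2\lesssim v^2/m\le A/(\lambda m). \tag{6}$$
This settles $\lambda\ge1/m$.

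Suppose $\lambda_m\le\lambda<1/m$, and set $\mu=m^{-1/2}$. Since $g\mapsto\hat A_g(\lambda)^{1/2}$ is a norm dominated by $\|g\|$,
$$
\hat A_f(\lambda)\le3\|f-\mathbb E\,a\phi_w\|^2+\frac{3\lambda}m\sum_ia(w_i)^2+3\hat A_\Delta(\mu).
$$
The first two terms have total expectation $3A$. By Lemma A.2, $\hat A_\Delta(\mu)\le2A_\Delta(\mu)$ outside an event of probability $m^{-3}$. That event contributes at most $m^{-3}\|f\|^2\lesssim A$ to $\mathbb E\hat A_f(\lambda)$. By independence of the weights,
$$\mathbb EA_\Delta(\mu)\le m^{-1}\,\mathbb E\big[a(w)^2A_{\phi_w}(\mu)\big].$$

Put $K=m^{1/8}$ and $\omega=(a^2/v^2)\mathbf 1\{a^2\le Kv^2\}$. The discarded region contributes $O(v^2e^{-cK})$ to the last expectation. The operator $T_\omega=\mathbb E[\omega\,\phi_w\otimes\phi_w]$ satisfies $T_\omega\preceq KT$. Denote its eigenvalues by $t_1\ge t_2\ge\cdots$, and take $V$ from Lemma 4.1 with $M=\lfloor m^{1/4}\rfloor$. Then
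$$
\begin{aligned}
\mathbb E[\omega A_{\phi_w}(\mu)]=\mu\operatorname{tr}T_\omega(T+\mu)^{-1}
&\le\sum_j\frac{K\mu\,t_j}{t_j+K\mu}\le K\mu M+\sum_{j>M}t_j\\
&\le m^{-1/8}+\mathbb E\big[\omega\operatorname{dist}(\phi_w,V)^2\big]\lesssim\log^{-3\alpha/2}m .
\end{aligned}
$$
The last step uses Cauchy–Schwarz and $\mathbb E\omega^2\le3$. Therefore $\mathbb EA_\Delta(\mu)\lesssim v^2\lambda_m\le A$. ∎

## Appendix E. Proof of the eigenvalue count

We compare $T$ with the operator $\mathcal G$ whose kernel is $e^{-D|x-x'|_2^2/2}$.

**Spectrum of $\mathcal G$.** In one dimension, under $N(0,h)$, this kernel has eigenvalues $(1-q)q^k$, where $q/(1-q)^2=Dh$. The $k$th eigenfunction has parity $(-1)^k$ [18, §4.3.1]. Truncation to finitely many coordinates converges in Hilbert–Schmidt norm. So the eigenvalues of $\mathcal G$ are
$$\pi(\nu)=\prod_j(1-q_j)q_j^{\nu_j},\qquad q_j/(1-q_j)^2=Dh_j.$$

Draw $\nu$ from the probability measure $\pi$, and let $S=\mathbb E[-\log\pi(\nu)]$. This is finite and continuous in $D$. Also $S\gtrsim D^{1/\alpha}$, since $q_j\gtrsim1$ for $j\le D^{1/\alpha}$. In particular, $S$ takes every large value. Furthermore,
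$$\operatorname{Var}\log\pi(\nu)=\sum_j\frac{q_j\log^2q_j}{(1-q_j)^2}\lesssim D^{1/\alpha}\lesssim S,$$
because each summand is bounded and $q_j\asymp Dh_j$ when $Dh_j\le1$.

The total degree $\sum_j\nu_j$ is even with probability at least $1/2$, since $\mathbb E(-1)^{\nu_j}>0$ for each $j$. By Chebyshev's inequality, the even $\nu$ with $|\log\pi(\nu)+S|\le C\sqrt S$ have mass at least $1/4$. Thus the even part $\mathcal G^{\rm e}$ has at least $\frac14e^{S-C\sqrt S}$ eigenvalues of size at least $y=e^{-S-C\sqrt S}$.

**Comparison with $T$.** Let $R_k$ have kernel $|x|_2|x'|_2\cos^k\angle(x,x')$. By (2), with weights and inputs exchanged, $T=\sum_kc_k^2R_k$. Let $p_k(x)$ be the mass at $k$ of the Poisson law with mean $D|x|_2^2$. Let $M_k$ be multiplication by $\sqrt{p_k(x)}/|x|_2$. Expanding $\cosh(Dx\cdot x')$ gives
$$\mathcal G^{\rm e}=(\text{rank one})+\sum_{k\ge2\text{ even}}M_kR_kM_k,\qquad\|M_k\|_{\rm op}^2\le D.$$

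Take $k_0=\lceil C'DS\rceil$ with $C'$ large. The terms with $k>k_0$ have total trace at most
$$\mathbb P\big(\mathrm{Poisson}(D|x|_2^2)>k_0\big)\le e^{-2S}\le y/4.$$
Weyl's inequalities and $R_k\preceq c_k^{-2}T$ now give
$$
\tfrac14e^{S-C\sqrt S}\le N(\mathcal G^{\rm e};y/2)\le1+k_0\,N\big(T;\,c\,y\,k_0^{-7/2}D^{-1}\big).
$$
Both $D$ and $k_0$ are bounded by powers of $S$. Choose $S=\log(1/u)-C''\sqrt{\log(1/u)}$ with $C''$ large. ∎

## Appendix F. Proof of the SGD bounds

Condition on the weights. Put $e_k=f-f_{a_k}$, $B=I-\gamma\hat T$ and $\hat K_x=\Phi(x)\cdot\Phi(\cdot)$. The variables $\xi_k=e_k(x_k)\hat K_{x_k}-\hat Te_k$ are martingale differences, and
$$
e_t=B^tf-\gamma\sum_{k<t}B^{t-1-k}\xi_k. \tag{7}
$$

**Part (a).** Jensen's inequality gives $L_t\ge\|B^tf\|^2$. For $0\le y\le1/(2\gamma t)$ we have $(1-\gamma y)^t\ge1/2$. For a schedule, use $\prod_k(1-\gamma_ky)\ge1-y\sum_k\gamma_k$ on the corresponding interval.

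**Part (b).** We first show that on $\Omega_m$, every function $e=f-f_a$ satisfies
$$
\mathbb E_x\big[e^2|\Phi|_2^2\big]\le R\|e\|^2+m^{-4}\|f\|_{L^4}^2,\qquad R=C\log m. \tag{8}
$$
The region $|\Phi|_2^2\le R/2$ contributes at most $R\|e\|^2/2$. Its complement contributes at most $m^{-7}\|e\|_{L^4}^2$, by Cauchy–Schwarz and the exponential moment. Since $\Sigma\succeq m^{-2}I$,
$$\|e\|_{L^4}^2\lesssim\|f\|_{L^4}^2+|a|_2^2\lesssim m^2\big(\|f\|_{L^4}^2+\|e\|^2\big).$$
This proves (8).

Next, $0\preceq\gamma\Sigma\preceq I$ gives
$$\gamma^2\|B^j\hat K_x\|^2=\gamma^2\,\Phi(x)^\top\Sigma(I-\gamma\Sigma)^{2j}\Phi(x)\le\frac{\gamma|\Phi(x)|_2^2}{j+1}.$$
On $[0,1]$ we have $(1-y)^{2k}\le2/(1+(k+1)y)$. So for $k\le t$,
$$\|B^kf\|^2\le2\hat A_f\Big(\frac1{\gamma(k+1)}\Big)\le2\,\frac{t+1}{k+1}\,\hat A_f\Big(\frac1{\gamma t}\Big).$$

Set $L_k'=L_k+m^{-4}\|f\|_{L^4}^2$ and $U=2\hat A_f(1/(\gamma t))+m^{-4}\|f\|_{L^4}^2$. Orthogonality in (7), together with (8), yields
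$$L'_k\le U\,\frac{t+1}{k+1}+\gamma R\sum_{j<k}\frac{L'_j}{k-j}\qquad(k\le t).$$
We also have
$$\sum_{j<k}\frac1{(j+1)(k-j)}\le\frac{2(1+\log t)}{k+1},$$
and $4\gamma R(1+\log t)\le1$ when $c_*$ is small. Induction gives $L'_k\le2U(t+1)/(k+1)$. Take $k=t$. ∎

## Appendix G. Proof of the main theorems

### G.1 Width: Theorems 6.1(i) and 6.2(i)

Both upper bounds follow from $\mathcal E(m)\le\mathbb E\hat A_f(\lambda)$ and Theorem 4.2.

**Linear targets.** Split $z_j-\sum_iv_i\phi_i$ into its component along $z_j$, its even part, and the remainder. On $\Omega_m$, (4) gives
$$
\Big\|z_j-\sum_iv_i\phi_i\Big\|^2\ge\Big(1-\frac{\sqrt{h_j}}2\sum_iv_iw_{ij}\Big)^2+\frac12\sum_i\delta_iv_i^2\ge\frac1{1+X_j},
\qquad X_j=\sum_i\frac{h_jw_{ij}^2}{2\delta_i}.
$$
The last inequality is minimization of a quadratic in $v$.

We have $\delta_w^{-1}\lesssim D(m)^{3/2}(1+|w|^2)^{3/2}|w|^{-2}$. By Cauchy–Schwarz, $\mathbb EX_j\lesssim h_j/\lambda_m$ uniformly in $j$. A second application gives
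$$\mathbb E\frac{\mathbf 1_{\Omega_m}}{1+X_j}\ge\frac{\mathbb P(\Omega_m)^2}{1+\mathbb EX_j}\gtrsim\frac{\lambda_m}{\lambda_m+h_j}.$$
Lemma A.1, with $U=\mathbf 1_{\{0\}}(\hat T)$ and the whole probability space, now yields $\mathcal E(m)\gtrsim A_f(\lambda_m)$.

**Arbitrary targets.** Let $f\ne0$, $\lambda=\underline\delta_m/m$, $A=A_f(\lambda)$ and $r=\lambda(T+\lambda)^{-1}f$. Then
$$\langle r,f\rangle=A,\qquad\|r\|^2\le A,\qquad\langle r,Tr\rangle\le\lambda A.$$
Define $Y,Z\ge0$ by
$$Y^2=\underline\delta_m^{-1}\sum_i\langle r,\phi_i\rangle^2,\qquad Z^2=\sum_i\langle f,\psi_i\rangle^2 .$$
Then $\mathbb EY^2\le A$. By Theorem 3.1, the operator $\mathbb E\,\psi_w\otimes\psi_w$ has Hilbert–Schmidt norm at most $m^{-10}$, so $\mathbb EZ^2\le m^{-9}\|f\|^2$. With probability at least $1/2$, therefore, $\Omega_m$ holds together with $Y^2\le4A$ and $Z^2\le8m^{-9}\|f\|^2$.

On this event let $g=\sum_iv_i\phi_i$ be arbitrary and put $e=\|f-g\|$. By (4),
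$$0.9\,Q\le\langle g-f,G\rangle+\langle f,G\rangle\le\sqrt Q\,(1.05\,e+Z),$$
so $\sqrt Q\le2(e+Z)$. Consequently
$$A=\langle r,f-g\rangle+\langle r,g\rangle\le\sqrt A\,e+Y\sqrt Q\le\sqrt A\,(5e+4Z).$$
Since $A\ge m^{-2}\|f\|^2$, we obtain $e\ge\sqrt A/6$ for all $m$ above a threshold independent of $f$. Hence
$$\mathcal E(m)\ge A/72\ge\underline\delta_mA_f(1/m)/72. \qquad∎$$

### G.2 SGD: Theorems 6.1(ii) and 6.2(ii)

Write $F=mt$. Under the hypotheses of Theorem 6.2(ii), part (i) and monotonicity give $A_f(\lambda)=\lambda^{s+o(1)}$ as $\lambda\to0$. Bounded $m$ needs no further argument, since $0<\mathcal E(m)\le\mathcal L\le\|f\|^2$.

**Upper bounds.** For $\gamma\le\gamma_0$, Proposition 5.1(b) and the cap give
$$\mathcal L(m,t,\gamma)\lesssim\mathbb E\hat A_f\big(1/(\gamma t)\big)+m^{-4}.$$
Under P, Theorem 4.2(b) bounds this by $O\big(A_f(\lambda_m+1/(\gamma t))\big)$. In general, Theorem 4.2(a) bounds it by $O\big(A_f(1/m+1/(\gamma t))\log m\big)$. All the upper bounds follow, with $\gamma=\gamma_0$ for $\mathcal L_*$.

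**Lower bound under P, $s\le1$.** Since $\mathbf 1_{[0,\lambda]}(y)\ge1-y/\lambda$, Lemma A.1 and (1) give
$$
\mathbb E\big\|\mathbf 1_{[0,\lambda]}(\hat T)f\big\|^2\ge\sum_jb_j^2\Big(1-\frac{h_j}{4\lambda}\Big)_+\gtrsim\lambda^s\qquad(\lambda\le1/2). \tag{9}
$$
This holds for every $s$. Combine it with Proposition 5.1(a) and $\mathcal L\ge\mathcal E(m)$. These lower bounds are at most $\|f\|^2$ for each draw of the weights, so the cap does not affect them.

For the remaining cases set $\lambda_0=1/(8t)$ and $\Pi=\mathbf 1_{[0,\lambda_0]}(\hat T)$, and fix $\zeta\in(0,1/20)$.

**Lower bound in Theorem 6.2(ii).** If $m<8t$, the width bound suffices. Otherwise $\lambda_0\ge1/m$. Put $\mu=\lambda_0F^{-\zeta}$. For $y\ge0$,
$$\mathbf 1_{[0,\lambda_0]}(y)\ge\frac\mu{y+\mu}-\frac{2\mu}{\lambda_0}\,\frac{\lambda_0}{y+\lambda_0}.$$
Theorem 4.2(a) therefore gives
$$
\mathbb E\|\Pi f\|^2\ge A_f(\mu)-CF^{-\zeta}A_f(\lambda_0)\log m\ge t^{-s}\big(F^{-s\zeta-o(1)}-F^{-\zeta+o(1)}\big).
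$$
The first term dominates because $s<1$. Apply Proposition 5.1(a) and let $\zeta\to0$.

**Lower bound under P, $s>1$.** If $t\le F^\zeta$, then (9) gives $\mathcal L\gtrsim F^{-s\zeta}$. If $m\le t^{1+2\zeta}$, the width bound gives $\mathcal L\gtrsim\min(m,t)^{-1}F^{-3\zeta}$.

In the remaining case we use the noise of the first step. Orthogonality in (7) gives
$$
L_t\ge\frac{\gamma^2}4\,\mathbb E\|\Pi\xi_0\|^2\ge\frac{\gamma^2}4\Big(\mathbb E_x[f^2\kappa]-\lambda_0^2\|f\|^2\Big),
\qquad\kappa(x)=\|\Pi\hat K_x\|^2\le\lambda_0|\Phi(x)|_2^2 .
$$
Let $u=t^{-1-\zeta}$. Lemmas A.2 and 4.3 show that, with probability tending to one, $\Omega_m$ holds and
$$N(\hat T;u)\ge N(T;3u)\ge9t.$$
At most $8t$ eigenvalues exceed $\lambda_0$, since $\operatorname{tr}\hat T\le1$. Hence $\mathbb E_x\kappa=\operatorname{tr}(\Pi\hat T^2)\ge tu^2=t^{-1-2\zeta}$.

Because $f$ is Gaussian, Cauchy–Schwarz gives $\mathbb E_x[\kappa\mathbf 1\{|f|\le y\}]\lesssim\sqrt y/t$. With $y=t^{-5\zeta}$ we obtain $\mathbb E_x[f^2\kappa]\ge\frac12t^{-1-12\zeta}$, which dominates $\lambda_0^2\|f\|^2$. Since $\gamma\ge\gamma_0=F^{-o(1)}$, letting $\zeta\to0$ finishes the proof. ∎

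**Corollary 6.3.** The choice $m=t=\lfloor\sqrt F\rfloor$ has loss $F^{-\bar s/2+o(1)}$. Every feasible pair has loss at least $\min(m,t)^{-\bar s}F^{-o(1)}$. A minimizer therefore has $\min(m,t)\ge F^{1/2-o(1)}$, and $mt\le F$ gives the rest. ∎

### G.3 Ridge regression: Theorem 6.1(iii)

Let $\hat\Sigma=n^{-1}\sum_i\Phi(x_i)\Phi(x_i)^\top$ and
$$\lambda_*=n^{-1}+(\tau^2/n)^{1/(1+s)}.$$
We must show $\mathcal R=n^{o(1)}(m^{-\bar s}+\lambda_*^s)$.

**Upper bound.** Take $\lambda=C\lambda_*\log^2n+1/m$. Let $a^\circ$ attain $\hat A_f(\lambda)$, and put $r=f-f_{a^\circ}$. With $u$ and $\Delta$ as in Appendix D,
$$r=\lambda(\hat T+\lambda)^{-1}f=\lambda u-\lambda(\hat T+\lambda)^{-1}\Delta .$$
By (6), $s\le2$ and $\lambda\ge1/m$,
$$\mathbb E\|r\|^2\lesssim\sum_j\frac{b_j^2\lambda^2}{(\lambda+h_j/4)^2}+\frac{A_f(\lambda)}{\lambda m}\lesssim\lambda^s\log(1/\lambda)+A_f(1/m).$$

Let $\epsilon_i$ be the label noise. Since $\lambda a^\circ=\mathbb E_x[r\Phi]$, the normal equations give
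$$\hat a_\lambda-a^\circ=(\hat\Sigma+\lambda)^{-1}\chi,\qquad\chi=\frac1n\sum_i\big(r(x_i)+\epsilon_i\big)\Phi(x_i)-\mathbb E_x[r\Phi].$$
On $\Omega_m$, Lemma A.2 gives $\Sigma\preceq2(\hat\Sigma+\lambda)$ outside an event of probability $m^{-12}$. When this inequality holds, $\|f_{\hat a_\lambda}-f_{a^\circ}\|^2\le2|\chi|_2^2/\lambda$. By (8), given weights in $\Omega_m$,
$$\frac{\mathbb E|\chi|_2^2}\lambda\lesssim\frac{\|r\|^2\log m+m^{-4}+\tau^2}{\lambda n}\lesssim\|r\|^2+m^{-4}+\lambda_*^s .$$

It remains to bound the exceptional events. If $y$ is the label vector, then always $\|f_{\hat a_\lambda}\|^2\le\operatorname{tr}\Sigma\cdot|y|_2^2/(n\lambda)$. This variable has $L^2$ norm $O(m)$, so those events contribute $O(m^{-5})$. Adding the terms proves the upper bound.

**A bias bound.** Let $\hat K=(\Phi(x_i)\cdot\Phi(x_j))_{i,j\le n}$. We claim that, for $\mu\le1$,
$$
\mathbb P\big(\lambda+\lambda_{\min}(\hat K)/n\ge\mu\big)\ge\tfrac12
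\quad\Longrightarrow\quad \mathbb E\|f-f_{\hat a_\lambda}\|^2\gtrsim\mu^s. \tag{10}
$$
Label noise only adds variance, so we may omit it. The event $\Omega$ in (10) is sign-invariant. Let $\hat a$ be the fit to the target $z_j$, with label vector $y$. On $\Omega$,
$$|\hat a|_2^2=y^\top\hat K(\hat K+n\lambda)^{-2}y\le\frac{|y|_2^2}{n\mu}.$$
Also $|\langle z_j,f_{\hat a}\rangle|\le|\hat a|_2\langle z_j,\hat Tz_j\rangle^{1/2}$. Since $\mathbb E|y|_2^2=n$ and $\mathbb E\langle z_j,\hat Tz_j\rangle=h_j/4$, Cauchy–Schwarz gives
$$\mathbb E\big[\mathbf 1_\Omega\|z_j-f_{\hat a}\|^2\big]\ge\tfrac12-\sqrt{h_j/\mu}.$$
This is at least $1/4$ when $h_j\le\mu/16$. Lemma A.1 and (1) prove (10).

**Lower bound.** Always $\mathcal R\ge\mathcal E(m)=m^{-\bar s+o(1)}$. Fix a small $\zeta>0$. If $m\le n^\zeta/\lambda_*$, this already gives $\mathcal R\ge\lambda_*^sn^{-\zeta-o(1)}$. Suppose $m>n^\zeta/\lambda_*$.

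*Case 1: $\lambda_*\le n^{-1+\zeta/2}$.* Then $m\ge n^{1+\zeta/2}$. Apply Theorem 3.1 to the inputs. With probability tending to one,
$$\mathbb E_w\hat K\succeq\tfrac12\underline\delta_nI,\qquad \frac1n\sum_i|x_i|_2^2\le2.$$
Given such inputs, apply Lemma A.2 to the $m$ copies of $X=n^{-1/2}(\phi_w(x_i))_{i\le n}$, with regularization $\underline\delta_n/(8n)$. It gives $\hat K\succeq\frac18\underline\delta_nI$ with probability tending to one. By (10), the risk at every $\lambda$ is at least $n^{-s-o(1)}\ge\lambda_*^sn^{-\zeta-o(1)}$.

*Case 2: $\lambda_*>n^{-1+\zeta/2}$.* Then $\tau^2/(n\lambda_*)\asymp\lambda_*^s$. For $\lambda\ge\lambda_*$, use (10) with $\mu=\lambda_*$. For $\lambda<\lambda_*$, the variance due to label noise is
$$
\frac{\tau^2}n\,\mathbb E\operatorname{tr}\big[\Sigma\hat\Sigma(\hat\Sigma+\lambda)^{-2}\big]\ge\frac{\tau^2}n\,\mathbb E\operatorname{tr}\big[\Sigma\hat\Sigma(\hat\Sigma+\lambda_*)^{-2}\big].
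$$
Apply Lemma A.2 at level $\lambda_*$, first to the weights and then to the inputs. With probability tending to one, $\Sigma\succeq(\hat\Sigma-\lambda_*)/2$ and, by Lemma 4.3,
$$N(\hat\Sigma;3\lambda_*)\ge N(\Sigma;7\lambda_*)\ge N(T;15\lambda_*)\ge\lambda_*^{-1}n^{-o(1)}.$$
Each eigenvector of $\hat\Sigma$ with eigenvalue $y>3\lambda_*$ contributes at least
$$\frac{y(y-\lambda_*)}{2(y+\lambda_*)^2}\ge\frac3{16}$$
to the trace, and the other contributions are nonnegative. The variance is therefore at least $\lambda_*^sn^{-o(1)}$.

Letting $\zeta\to0$ completes the proof. ∎

## Appendix H. Claim ledger

- **Proved up to constants:** the width law under P for all $s>0$, and the SGD law for $s<1$ and $1/t\le\gamma\le\gamma_0$.
- **Proved up to subpolynomial factors:** the SGD law under P for all $s>0$, the ridge law for $s\le2$, both parts of Theorem 6.2, and the compute-optimal allocation.
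- **Not claimed:** ridge rates for $s>2$; optimality over decaying or polynomially small step sizes when $s>1$; results for noisy or accelerated SGD, non-Gaussian data, or trained hidden layers.
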